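# MINIMAX RATES FOR NOWCASTING IN BOUNDED-DEGREE HIGH-DIMENSIONAL MIXED FREQUENCY VECTOR AUTOREGRESSIVE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study nowcasting from $n$ low-frequency periods of data when $p$ series follow a latent high-frequency Gaussian vector autoregression, and $k_2$ of them are seen only through nondegenerate temporal aggregates. The graph of the model has maximum degree $\Delta\ge3$, its lag polynomial has norm at most $\rho<1$, and $\log p\le n^\nu$ for some $\nu<1$. Identifiability is not assumed. If the lag order reaches an explicit threshold and $k_2$ exceeds suitable powers of $n$ and $p$, the minimax excess risk for one series has exact order $(\log p/n)^\alpha$, where $\alpha=\log\rho^{-2}/\{\log\rho^{-2}+\log(\Delta-1)\}<1$. Temporal aggregation thus turns a sparse parametric problem into a nonparametric one. A group lasso on the stacked observations attains this rate, so no state-space method has a better worst-case order. The comparison can reverse for the average risk over all low-frequency series. When $k_2\asymp p$, a state-space likelihood method attains $\log(pn)/n$. If also $\Delta\ge4$, $\rho^2>1/2$, $k_2\gg n\log n$, and $p$ is polynomial in $n$, then at some parameter value every method that selects at most $n$ series per target on a training sample is polynomially worse.

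*Key words and phrases:* Group lasso, high dimensional data, Kalman filter, minimax rate, mixed frequencies, nowcasting.

## 1. Introduction

Output and its many components are published once a quarter, whereas most of the indicators that move with them arrive every month. Estimating the current quarter from the indicators already released, known as nowcasting, is a routine input to economic policy. The panels used for this purpose can be large relative to the number of available quarters.

Two strategies based on vector autoregressive (VAR) models dominate the literature. The *state-space* strategy posits a monthly VAR for all the series, and treats the monthly values of the quarterly series as missing (Mariano and Murasawa (2003); Schorfheide and Song (2015)). The *observation-driven* strategy stacks the three months of each quarter and regresses observed quantities on observed quantities (Ghysels (2016)). Chakraborty, Khare and Michailidis (2023) favor the second strategy in high dimensions because it avoids imputation. They prove selection and estimation consistency for a Bayesian procedure when the stacked data follow an exactly sparse VAR. Penalized single-equation versions are analyzed by Uematsu and Tanaka (2019) and Babii, Ghysels and Striaukas (2022).

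This theory places its sparsity assumptions on the stacked regression. However, if the economy evolves monthly, it is the monthly system that one expects to be sparse, and integrating out the missing months destroys exact sparsity. Babii, Ghysels and Striaukas (2022) allow an approximation error, but its size enters as an assumption. Bai, Ghysels and Wright (2013) and Lee and Snudden (2026) relate mixed-frequency regressions to the Kalman filter in fixed dimension. For the latent model, Anderson et al. (2016) prove generic identifiability, and Dalle and De Castro (2021) give minimax bounds for a sparse transition matrix under *random* sampling. These results leave two questions open. How accurately can one nowcast when the monthly system is large and sparse? Is anything lost by bypassing the latent model?

We answer both questions for Gaussian VAR models with bounded degree and a norm-bounded lag polynomial, under the growth and lag-order conditions of Section 2. For a single target and sufficiently many quarterly series, the minimax rate is $(\log p/n)^\alpha$, with an explicit $\alpha<1$. The usual sparse rate $\log p/n$ is therefore out of reach, even though each equation has a bounded number of coefficients. A stacked group lasso attains the minimax rate, so in the worst case the latent model offers no gain in order. For the average risk over a large quarterly panel, it can offer a polynomial gain over sparse stacked regressions.

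Section 2 introduces the model, and Section 3 describes the two procedures. Section 4 establishes the minimax rate for one series, and Section 5 treats the entire panel. All proofs are given in the Supplementary Material, which follows the main text.

## 2. A Latent VAR Model for Mixed Frequency Data

Each low-frequency period contains $m\ge2$ high-frequency periods, which we call quarters and months. Let $x_t\in\mathbb R^p$ be the stationary solution of

$$x_t=\sum_{u=0}^dA_ux_{t-u}+\varepsilon_t,\qquad \varepsilon_t\overset{i.i.d.}{\sim}\mathcal N(0,I_p),\tag{2.1}$$

and write $A(z)=\sum_uA_uz^u$. The matrix $A_0$ allows correlated reduced-form errors with unequal variances. The *graph* of $A$ joins $i\ne j$ if $(A_u)_{ij}\neq0$ or $(A_u)_{ji}\ne0$ for some $u$.

Of the $p=k_1+k_2$ series, the last $k_1$ are observed monthly. For $1\le j\le k_2$, we observe only

$$y_{j,\tau}=w(L)x_{j,m\tau},\qquad w(z)=\sum_{i=0}^qw_iz^i,\tag{2.2}$$

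where $L$ is the monthly lag operator and $w$ is known. For $m=3$, the usual choices are $w=1$ for stocks, $w=1+z+z^2$ for flows, and $w=(1+z+z^2)^2/3$ for growth rates (Mariano and Murasawa (2003)).

Let $Y_\tau\in\mathbb R^{mk_1+k_2}$ stack all the observations of quarter $\tau$. The sample consists of $Y_1,\dots,Y_n$ and $Y^\circ_{n+1}$, where $Y^\circ_\tau$ is a fixed subset of the monthly entries of $Y_\tau$. This *release calendar* is arbitrary. We call it *balanced* if, for some $0\le i\le m$, it contains exactly the first $i$ months of every monthly series.

Put $Z=(Y^\circ_{n+1},Y_n,Y_{n-1},\dots)$, and index its blocks by the lag $\ell=0,1,\dots$. The benchmark is the steady-state Kalman nowcast with known parameters,

$$f_j=\mathbb E_A(y_{j,n+1}\mid Z).$$

For a function $\hat f$ of the sample, the excess mean squared error for the target $y_{1,n+1}$ is $\mathbb E_A(\hat f-f_1)^2$.

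We use the following assumptions.

* **A1.** The graph of $A$ has maximum degree at most $\Delta$, where $\Delta\ge3$.
* **A2.** $\max_{|z|=1}\|A(z)\|\le\rho$, where $0<\rho<1$ and $\|\cdot\|$ is the spectral norm.
* **A3.** $\sum_{\zeta^m=1}|w(\zeta z)|^2>0$ whenever $|z|=1$.
* **A4.** $\log p\le n^\nu$, for some $\nu<1$.
* **A5.** $d\ge d_0$, where $d_0$ is the smallest integer $d'\ge m$ that exceeds the number of multiples of $m$ in $[1-q,d'+q]$.

Assumption A3 holds for all three aggregation schemes above. Assumption A5 is needed only for the lower bounds. When $m=3$, we have $d_0=3$ for stocks and flows, which is one quarter of lags, and $d_0=6$ for growth rates.

Let $\mathcal A$ be the class defined by A1 and A2, and let $\mathcal A^0$ be its subclass with $A_0=0$. The quantities $m,d,w,\Delta,\rho,\nu$ are fixed, and constants $c,C$ may depend on them but never on $n,k_1,k_2$, or the calendar. All results are for $n$ larger than such a constant. We write

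$$\lambda=\frac{\log(pn)}n,\qquad b=\Delta-1,\qquad\alpha=\frac{\log\rho^{-2}}{\log\rho^{-2}+\log b}.$$

## 3. Regularized and Likelihood-Based Nowcasts

Both procedures are fitted on the first $\lfloor n/2\rfloor$ quarters, which we call the *training data*. This separates the fitted coefficients from the regressors that enter the nowcast. Let $\bar\ell=\lceil C_1\log n\rceil$ and $X_\tau=(Y^\circ_\tau,Y_{\tau-1},\dots,Y_{\tau-\bar\ell})$.

### 3.1. The stacked group lasso

For a coefficient vector $a$, let $a^{(j)}$ collect the entries belonging to series $j$, and put $\|a\|_{2,1}=\sum_j\|a^{(j)}\|$. With $N=\lfloor n/2\rfloor-\bar\ell$ and $\mu=C_2\sqrt\lambda$, define the group lasso (Yuan and Lin (2006)) by

$$\hat\beta\in\arg\min_a\ \frac1N\sum_{\tau=\bar\ell+1}^{\lfloor n/2\rfloor}(y_{1,\tau}-a'X_\tau)^2+2\mu\|a\|_{2,1},\qquad\hat f^{\rm GL}=\hat\beta'X_{n+1}.\tag{3.1}$$

This is a convex program that involves no latent variables. The constants $C_1$ and then $C_2$ are taken sufficiently large, depending only on $m,d,w$ and an upper bound for $\rho$ that is below one.

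### 3.2. A state-space likelihood procedure

For each graph of maximum degree at most $\Delta$, take a maximal $(pn)^{-1}$-separated set, in the entrywise maximum norm, of the members of $\mathcal A$ supported on that graph. Let $\mathcal N$ be the union of these sets, and let $\hat A\in\mathcal N$ maximize the exact likelihood of the training data. The nowcast $\hat f_j^{\rm SS}$ applies the Kalman weights of $\hat A$, truncated at lag $\bar\ell$, to $X_{n+1}$. This procedure serves as a statistical benchmark, and we make no claim about its computational cost.

## 4. High-Dimensional Theoretical Results

Write $f_1=\beta'Z$. Our first result shows how much sparsity survives temporal aggregation.

**Proposition 1** (Approximate Sparsity). *Under Assumptions* A2 *and* A3*, for every $r\ge0$,*

$$\sum_{j:\ \mathrm{dist}(j,1)>r}\|\beta^{(j)}\|^2\le C\rho^{2r},$$

*where* dist *is the distance in the graph of $A$. If $A_0=0$ and the calendar is balanced, then $\beta^{(j)}=0$ unless series $j$ is within distance $m$ of a quarterly series.*

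Under A1, a ball of radius $r$ contains at most $3b^r$ series. Balancing the bias $\rho^{2r}$ against the variance $b^r\lambda$ gives the following bound.

**Theorem 1** (Risk of the Stacked Group Lasso). *Under Assumptions* A1–A4*,*

$$\sup_{A\in\mathcal A}\mathbb E_A(\hat f^{\rm GL}-f_1)^2\le C\lambda^\alpha.$$

*If the calendar is balanced, the supremum over $\mathcal A^0$ is at most $C\min\{k_2\lambda,\lambda^\alpha\}$.*

The main result is that this rate cannot be improved. Define $R^*(\mathcal A)=\inf_{\hat f}\sup_{A\in\mathcal A}\mathbb E_A(\hat f-f_1)^2$, where the infimum is over all functions of the sample. In particular, it covers every Bayesian or frequentist state-space method.

**Theorem 2** (Minimax Nowcasting Rate). *Suppose that Assumptions* A1–A5 *hold, and let the calendar be arbitrary.*

(a) *If $k_2\ge C$, then $R^*(\mathcal A^0)\ge c\min\{k_2/n,\ n^{-\alpha}\}$.*

(b) *If $k_2\ge\max\{n^{1-\alpha+\kappa},p^\kappa\}$ for a fixed $\kappa>0$, then, with constants also depending on $\kappa$,*

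$$c\Big(\frac{\log p}n\Big)^\alpha\le R^*(\mathcal A^0)\le R^*(\mathcal A)\le C\Big(\frac{\log p}n\Big)^\alpha.$$

For a balanced calendar, Theorems 1 and 2(a) determine $R^*(\mathcal A^0)$ within a factor $\log(pn)$ for all $k_2\ge C$. A bounded number of quarterly series leaves the sparse rate $\lambda$ intact. The risk then grows linearly in $k_2$, until it saturates near $k_2=n^{1-\alpha}$. The loss can be severe: $\alpha=1/2$ for $(\Delta,\rho)=(5,0.5)$, and $\alpha\approx0.23$ for $(\Delta,\rho)=(3,0.9)$. The rate has the form known for regression over $\ell_q$-balls (Raskutti, Wainwright and Yu (2011)), although every model in $\mathcal A$ is exactly sparse.

The proof of Theorem 2 uses a tree of quarterly series that feed into the target. Its lags are chosen so that the observed values of the leaves are *exactly* independent of the observed values of the interior, and yet they predict the root. The interior then reveals nothing about which series are the leaves, and the problem becomes a regression on $b^D$ weak predictors, where $D$ is the depth.

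The matching upper bound depends on having the exact decay in Proposition 1. Exponential decay of inverses is classical (Demko, Moss and Smith (1984)), and Shin et al. (2022) establish it for optimal gains in networked control. Here, the classical bound gives a factor $\rho$ for every *two* edges, which yields the wrong exponent. We obtain a factor $\rho$ per edge, with no polynomial prefactor, from Carathéodory's inequality.

## 5. Nowcasting the Entire Panel

Now suppose that all $k_2$ quarterly series are targets, and let

$$\bar R(\hat f,A)=\frac1{k_2}\sum_{j=1}^{k_2}\mathbb E_A(\hat f_j-f_j)^2.$$

Call a procedure *$s$-sparse* if, for each target, it selects at most $s$ series from the training data, and its nowcast is a function of the training data and the observations of the selected series. The program (3.1) always has an $n$-sparse solution, because a linear dependence among the fitted contributions of the active groups can be used to remove one of them.

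**Theorem 3** (Separation of the Two Strategies). *Suppose that Assumptions* A1–A4 *hold.*

(a) *We have $\sup_{A\in\mathcal A}\bar R(\hat f^{\rm SS},A)\le C(p/k_2)\lambda$.*

(b) *Suppose also that* A5 *holds, $\Delta\ge4$, $C\le s\le n$, and $k_2\ge Cs\log s$. Then there is an $A\in\mathcal A^0$ at which every $s$-sparse procedure satisfies*

$$\bar R(\hat f,A)\ge\frac{c\,s^{-\gamma}}{\log s},\qquad\gamma=\log_2\rho^{-2}.$$

Take $s=n$, $k_2\asymp p$, $p$ polynomial in $n$, and $\rho^2>1/2$, so that $\gamma<1$. The state-space procedure then has average risk $O(\log n/n)$, whereas sparse stacked regressions cannot do better than order $n^{-\gamma}/\log n$. The latent model therefore helps by sharing parameters across targets, although it cannot improve the rate for the hardest target.

Assumption A1 restricts columns as well as rows, and A2 is stronger than stability. We have not determined the rates without these restrictions, or whether the rate in Theorem 3(a) is attainable in polynomial time.

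## Supplementary Material

### S1. Preliminary lemmas

For $\varphi\in\ell^2(\{1,\dots,p\}\times\mathbb Z)$, write $x(\varphi)=\sum\varphi_{j,t}x_{j,t}$ and $(\mathbf A\varphi)_t=\sum_uA_u\varphi_{t-u}$. By A2, $\|\mathbf A\|\le\rho$. Hence $x=\sum_k\mathbf A^k\varepsilon$, and the covariance operator of $x$ is $\mathbf K^{-1}$, where

$$\mathbf K=(I-\mathbf A)'(I-\mathbf A),\qquad(1-\rho)^2I\preceq\mathbf K\preceq(1+\rho)^2I.$$

Let $\Gamma(h)=\mathrm{Cov}(Y_\tau,Y_{\tau-h})$. Write $(f_1,\dots,f_{k_2})'=B'Z$, and let $B_\ell$ be the block of $B$ at lag $\ell$.

**Lemma 1.** *There are $c_0,C_0,\eta>0$, depending only on $(m,d,w,\rho)$, such that the covariance operator of $(Y_\tau)_{\tau\in\mathbb Z}$ has its spectrum in $[c_0,C_0]$, $\|\Gamma(h)\|\le C_0\rho^{|h|/d}$, and $\|B_\ell\|\le C_0e^{-\eta\ell}$.*

*Proof.* We have $Y=\mathbf Wx$, where $\mathbf W$ acts on each series separately. On a monthly series, $\mathbf{WW}'$ is the identity. On a quarterly series, it is a Toeplitz operator whose symbol at $z^m$ is $m^{-1}\sum_\zeta|w(\zeta z)|^2$. By A3, $\mathbf{WW}'$ is bounded above and below, which gives the first claim.

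In the expansion $\mathbf K^{-1}=\sum_{k,k'}\mathbf A^k(\mathbf A')^{k'}$, the $(k,k')$ term has norm at most $\rho^{k+k'}$ and links months at most $d\max(k,k')$ apart. This gives the second claim.

For the third, we use the weighting argument of Combes and Thomas (1973). Let $\Sigma=\mathrm{Cov}(Z)$ and $T=(y_{j,n+1})_{j\le k_2}$, so that $B=\Sigma^{-1}\mathrm{Cov}(Z,T)$. Let $E$ multiply lag $\ell$ by $e^{\eta\min(\ell,\ell')}$. For small $\eta$, uniformly in $\ell'$,

$$\|E\Sigma E^{-1}-\Sigma\|\le\sum_h(e^{\eta|h|}-1)\|\Gamma(h)\|\le c_0/2,\qquad\|E\,\mathrm{Cov}(Z,T)\|\le C.$$

Thus $\|EB\|\le2C/c_0$. Let $\ell'\to\infty$ and enlarge $C_0$. ∎

We take $C_1\ge1/\eta$, so that $e^{-2\eta\bar\ell}\le1/n$.

**Lemma 2.** *Let $p_1,p_2$ be centered Gaussian densities whose covariances $\Sigma_1,\Sigma_2$ have spectra in $[c_0,C_0]$. Then both $\mathrm{KL}(p_1,p_2)$ and $-\log\int\sqrt{p_1p_2}$ lie between constant multiples of $\|\Sigma_1-\Sigma_2\|_F^2$.*

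*Proof.* Let $t_i\in[c_0/C_0,C_0/c_0]$ be the eigenvalues of $\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2}$. The two quantities equal $\frac12\sum(t_i-1-\log t_i)$ and $\frac12\sum\log\{(1+t_i)/(2\sqrt{t_i})\}$. Each is comparable to $\sum(t_i-1)^2$, which is comparable to $\|\Sigma_1-\Sigma_2\|_F^2$. ∎

**Lemma 3.** *If the matrix $G$ is a function of the training data and $\mathbb E\|G\|_F^4\le C(pn)^2$, then $\mathbb E\|G'X_{n+1}\|^2\le2C_0\mathbb E\|G\|_F^2+1/n$.*

*Proof.* Let $\bar X=\mathbb E(X_{n+1}\mid\varepsilon_t,\ t\le m\lfloor n/2\rfloor)$. Then $X_{n+1}-\bar X$ is independent of $G$ and has covariance at most $C_0I$. The conditioning shocks enter $X_{n+1}$ only through powers $\mathbf A^k$ with $k\ge n/(4d)$. Since $\bar X$ is Gaussian, $(\mathbb E\|\bar X\|^4)^{1/2}\le Cp\bar\ell\rho^{n/(2d)}$. The Cauchy–Schwarz inequality and A4 give $2\mathbb E\|G'\bar X\|^2\le1/n$. ∎

### S2. Proof of Proposition 1

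*Step 1: A formula for the nowcast.* Write $Z=\mathbf W_Zx$ and $y_{1,n+1}=x(\varphi)$, where $\varphi$ is supported on series 1. Put $\chi=\mathbf W_Z'\beta$. By the proof of Lemma 1, $\mathbf W_Z'$ is bounded below and acts on each series separately. It therefore suffices to bound the tail of $\chi$.

Let $P$ be the orthogonal projection onto the complement of the range of $\mathbf W_Z'$. It also acts on each series separately, and $P\chi=0$. The normal equations state that $v=\mathbf K^{-1}(\varphi-\chi)$ satisfies $Pv=v$. Hence, with inverses taken on the range of $P$,

$$\chi=\varphi-\mathbf Kv,\qquad v=(P\mathbf KP)^{-1}P\varphi.\tag{S2.1}$$

*Step 2: An expansion with bounded coefficients.* Let $U=\mathbf A/\rho$, so that $\|U\|\le1$. On the complexified range of $P$, define

$$S=P(U+U')P,\qquad Q=PU'UP,\qquad M(z)=I-zS+z^2Q.$$

Then $M(\rho)=P\mathbf KP$. Multiplying through by $1-z^2$ verifies the identity

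$$\frac{M(z)}{1-z^2}=\frac{I-Q}2+\frac{M(1)}4\cdot\frac{1+z}{1-z}+\frac{M(-1)}4\cdot\frac{1-z}{1+z}.\tag{S2.2}$$

The three operator coefficients sum to $I$. They are positive semidefinite, because $Q\preceq I$ and $M(\pm1)=P(I\mp U)'(I\mp U)P$. For $|z|<1$, the real part of (S2.2) is therefore at least $\frac{1-|z|}{1+|z|}I$. It follows that

$$F(z)=(1-z^2)M(z)^{-1}=\sum_{k\ge0}F_kz^k$$

is analytic in the unit disc, has nonnegative real part, and satisfies $F(0)=I$.

Carathéodory's lemma states that an analytic function on the unit disc with nonnegative real part and value one at zero has Taylor coefficients of modulus at most two (Duren (1983, Sec. 2.5)). Apply it to $\langle F(z)a,a\rangle$ for unit vectors $a$. Each $F_k$ is self-adjoint, because $M(z)^*=M(\bar z)$. Hence $\|F_k\|\le2$.

*Step 3: Locality.* Say that an operator has *reach* $k$ if it links only series within graph distance $k$. The operators $P$, $S$ and $Q$ have reach 0, 1 and 2, respectively. The Taylor coefficients of $M(z)^{-1}$ satisfy $G_k=SG_{k-1}-QG_{k-2}$, so $G_k$ and $F_k=G_k-G_{k-2}$ have reach $k$. Now

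$$v=(1-\rho^2)^{-1}\sum_{k\ge0}\rho^kF_kP\varphi.$$

Only terms with $k>r$ contribute beyond distance $r$ from series 1, so that part of $v$ has norm at most $C\rho^r$. Since $\mathbf K$ is bounded and has reach 2, (S2.1) gives the same bound for $\chi$.

*Step 4: The balanced case.* Let $t_0$ be the last observed month. Because $A_0=0$, iterating (2.1) at most $m$ times gives $\mathbb E(y_{1,n+1}\mid x_t,\ t\le t_0)=x(\tilde\varphi)$, with $\tilde\varphi$ supported within distance $m$ of series 1. By the tower property, $f_1=\mathbb E\{x(\tilde\varphi)\mid Z\}$.

By causality, Step 1 applies on the half-line $t\le t_0$, with $\mathbf A$ replaced by its compression and $\varphi$ by $\tilde\varphi$. On this half-line, $P$ vanishes on every monthly series. Thus $v$ is supported on the quarterly series, and $\chi=\tilde\varphi-\mathbf Kv$ is supported within distance $\max(m,2)=m$ of them. ∎

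### S3. Proof of Theorem 1

The argument adapts the lasso analysis of Loh and Wainwright (2012) and Basu and Michailidis (2015). Let $\mathcal S$ be a set of at most $k$ series, where $k\geq1$. Let $\beta^\circ$ be the restriction of $\beta$ to $\mathcal S$ and to lags at most $\bar\ell$. We show that the risk is at most $Ck\lambda$ whenever

$$\|\beta-\beta^\circ\|^2\le Ck\lambda\qquad\text{and}\qquad k\le C\lambda^{\alpha-1}.\tag{S3.1}$$

This suffices for both claims. For the first, let $r$ be the smallest integer with $\rho^{2r}\le b^r\lambda$, let $\mathcal S$ be the ball of radius $r$ around series 1, and put $k=3b^r\asymp\lambda^{\alpha-1}$. Then (S3.1) follows from Proposition 1 and Lemma 1. For the second, we may assume $k_2\lambda\le\lambda^\alpha$, and we take $\mathcal S$ to be the support of $\beta$, with $k=3b^mk_2$.

*Step 1: Concentration.* Let $V_1,V_2\in\mathbb R^N$ be jointly centered Gaussian, with covariances $\Sigma_1,\Sigma_2$. Write $V_1'V_2$ as a quadratic form in standard normal variables. The Gaussian chaos inequality (Boucheron, Lugosi and Massart (2013, Example 2.12)) gives, with probability at least $1-2e^{-t}$,

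$$|V_1'V_2-\mathbb EV_1'V_2|\le2\sqrt{t\,\|\Sigma_2\|\operatorname{tr}\Sigma_1}+2t\sqrt{\|\Sigma_1\|\|\Sigma_2\|}.\tag{S3.2}$$

For a unit vector $a$, Lemma 1 shows that the covariance of $(a'X_\tau)_\tau$ has trace at most $C_0N$ and norm at most $C_0(\bar\ell+1)$. Put $u_\tau=y_{1,\tau}-\beta^{\circ\prime}X_\tau$. Since $\sum_\ell\|\beta^\circ_\ell\|\le C$, the covariance of $(u_\tau)_\tau$ has norm at most $C$.

Apply (S3.2), with $t=C\log(pn)$, over a $1/2$-net of the unit sphere of each group. Each net has at most $5^{m(\bar\ell+1)}$ points, and $\lambda\bar\ell\to0$ by A4. For large $C_2$, with probability at least $1-n^{-8}$,

$$\max_j\Big\|\frac1N\sum_\tau X^{(j)}_\tau u_\tau-\mathbb EX^{(j)}_\tau u_\tau\Big\|\le\mu/2.\tag{S3.3}$$

Next, let $\hat\Sigma=N^{-1}\sum X_\tau X_\tau'$ and $s_*=\lfloor c/(\lambda\bar\ell)\rfloor$. Apply (S3.2), with $t=Cs_*\log(pn)$, over $1/4$-nets for all sets of at most $2s_*$ groups. For small $c$, with probability at least $1-n^{-8}$, all the corresponding principal submatrices of $\hat\Sigma-\mathbb E\hat\Sigma$ have norm at most $c_0/8$.

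Sort the groups of an arbitrary vector $a$ by norm, and cut them into blocks of $s_*$. The norms of the blocks sum to at most $\|a\|+\|a\|_{2,1}/\sqrt{s_*}$. Therefore,

$$a'\hat\Sigma a\ge c_0\|a\|^2-\frac{c_0}4\Big(\|a\|^2+\frac{\|a\|_{2,1}^2}{s_*}\Big)\quad\text{for all }a.\tag{S3.4}$$

*Step 2: The estimation error.* Let $e=\hat\beta-\beta^\circ$. Because $y_{1,n+1}-\beta'Z$ is orthogonal to $Z$, stationarity gives $\|\mathbb EX_\tau u_\tau\|\le C_0\|\beta-\beta^\circ\|\le C\mu\sqrt k$. Comparing the objective (3.1) at $\hat\beta$ and $\beta^\circ$, and using (S3.3), we obtain

$$0\le e'\hat\Sigma e\le\frac2N\sum_\tau e'X_\tau u_\tau+2\mu\big(2\|e_{\mathcal S}\|_{2,1}-\|e\|_{2,1}\big)\le C\mu\sqrt k\,\|e\|-\mu\|e\|_{2,1}.$$

Hence $\|e\|_{2,1}\le C\sqrt k\|e\|$. By (S3.1) and A4, $k/s_*\le C\lambda^\alpha\bar\ell\to0$. Thus (S3.4) gives $e'\hat\Sigma e\ge c_0\|e\|^2/2$, and so $\|e\|^2\le Ck\lambda$ with probability at least $1-2n^{-8}$.

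Comparing the objective at $\hat\beta$ and at zero shows that $2\mu\|\hat\beta\|\le N^{-1}\sum y_{1,\tau}^2$ always. Thus $\mathbb E\|e\|^4\le Cn^2$, and the Cauchy–Schwarz inequality gives $\mathbb E\|e\|^2\le Ck\lambda$.

Finally, $\hat f^{\rm GL}-f_1=e'X_{n+1}+(\beta^\circ-\beta)'Z$. Lemmas 1 and 3 and (S3.1) bound its second moment by $Ck\lambda$. ∎

### S4. Proof of Theorem 2

*Step 1: A filter that the aggregates cannot detect.* Let $W(z)=w(z)w(1/z)$. If a quarterly series $v$ is white noise and enters series $u$ through the filter $\Phi(L)$, then

$$\mathrm{Cov}(y_{u,\tau},y_{v,\tau-h})=[z^{mh}]\,\Phi(z)W(z),\tag{S4.1}$$

where $[z^i]$ extracts the coefficient of $z^i$.

For $\psi(z)=\sum_{i=1}^{d_0}\psi_iz^i$, the exponents of $\psi W$ lie in $[1-q,d_0+q]$. By the definition of $d_0$, there are fewer multiples of $m$ in this interval than there are coefficients $\psi_i$. Hence there is a $\psi\neq0$ such that

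$$[z^{mh}]\,\psi(z)W(z)=0\quad\text{for all }h\in\mathbb Z.\tag{S4.2}$$

Normalize it so that $\max_{|z|=1}|\psi(z)|=1$. For example, with $m=3$, one may take $\psi=z$ for stocks and $\psi=z(1-z)^2/4$ for flows.

Since $\psi W\ne0$, there is a $j_0\in\{1,\dots,m\}$ for which

$$g_h=[z^{mh}]\,z^{j_0+m(D-2)}\psi(z)W(z)$$

is not identically zero. As $D$ varies, $(g_h)$ is a shift of one fixed, finitely supported sequence. Let $h_*$ be the smallest $h$ with $g_h\neq0$. Then $|g_{h_*}|$ is a positive constant and $h_*=D+O(1)$. Fix $D_0\ge2$ such that $h_*\ge1$ for all $D\ge D_0$.

*Step 2: The hypotheses.* Let $D_0\le D\le C\log n$, $k=b^D$, and $J\ge4$, with $(J+1)k\le k_2$. Consider a $b$-ary tree of depth $D$, rooted at series 1. Its fewer than $k$ nonleaf nodes are fixed quarterly series. Each of its $k$ leaf positions has its own *pool* of $J$ further quarterly series, and a hypothesis selects one series from each pool. Encode the selection by the unit vector $\sigma\in\mathbb R^{kJ}$ that equals $k^{-1/2}$ at the selected series and zero elsewhere.

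For $\delta\in(0,1]$, each nonleaf node $u$ at depth $i$ obeys

$$x_{u,t}=\frac\rho{\sqrt b}\sum_{v\text{ child of }u}\Phi_i(L)x_{v,t}+\varepsilon_{u,t},\qquad\Phi_i(z)=\begin{cases}z^{j_0},&i=0,\\z^m,&1\le i\le D-2,\\\delta\psi(z),&i=D-1.\end{cases}\tag{S4.3}$$

All other series are white noise. The degrees are at most $b+1=\Delta$, and the rows of $A(z)$ have disjoint supports and norms at most $\rho$ on $|z|=1$. By A5, every hypothesis lies in $\mathcal A^0$.

The joint law of the pool series does not depend on $\sigma$, and neither does the joint law of the remaining series. A leaf enters a node at depth $1\le i\le D-1$ through a multiple of $z^{m(D-1-i)}\psi(z)$. By (S4.1) and (S4.2), the observations of that node are uncorrelated with all observations of the pool series. For the root,

$$\mathrm{Cov}(y_{1,\tau},y_{v,\tau-h})=\delta\rho^Dg_h\sigma_v.\tag{S4.4}$$

These are the only covariances of the observations that depend on $\sigma$.

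*Step 3: The selection cannot be estimated.* Consider two hypotheses that differ in one pool. By (S4.4) and Lemma 2, the Kullback–Leibler divergence between the laws of the sample is at most $Cn\delta^2\rho^{2D}/k$. Choose

$$\delta^2=\min\{1,\ ck\log J/(n\rho^{2D})\},$$

with $c$ small enough that this divergence is at most $(\log J)/4$.

Fix the selections in all the other pools. By Fano's inequality (Tsybakov (2009, Sec. 2.7)), any test of the remaining selection has average error probability at least $1-\{(\log J)/4+\log2\}/\log J\ge1/4$. The $J$ candidate subvectors of $\sigma$ are at mutual distance $\sqrt{2/k}$, so an error by the nearest-candidate test entails a squared loss of at least $1/(2k)$. Summing over the pools, every estimator satisfies

$$\operatorname{ave}_\sigma\ \mathbb E_\sigma\|\hat\sigma-\sigma\|^2\ge1/8.\tag{S4.5}$$

*Step 4: A nowcast yields an estimator.* Let $\|w\|^2=\sum w_i^2$, and put $\xi_v=y_{v,n+1-h_*}/\|w\|$ for each pool series $v$. The vector $\xi$ is standard normal and belongs to the sample.

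Let $V$ consist of the nonpool entries of the sample, together with the residuals of the other pool entries after regression on $\xi$. The map from the sample to $(\xi,V)$ is invertible and does not depend on $\sigma$. For $\tau\le n$, the lag between $y_{1,\tau}$ and $\xi$ is less than $h_*$, so (S4.4) vanishes. Together with Step 2, this shows that $\xi$ is independent of $V$ under every hypothesis. Therefore,

$$\mathbb E_\sigma(f_1\mid\xi,V)=\mathbb E_\sigma(y_{1,n+1}\mid\xi,V)=\omega\,\sigma'\xi+\mathbb E_\sigma(y_{1,n+1}\mid V),\qquad\omega=\frac{\delta\rho^Dg_{h_*}}{\|w\|}.$$

Given a nowcast $\hat f(\xi,V)$ of finite risk, define $\hat\sigma=\omega^{-1}\int\hat f(a,V)\,a\,\mathcal N(0,I)(da)$. This is an estimator, because it does not involve $\sigma$. Jensen's inequality, followed by Bessel's inequality conditionally on $V$, gives

$$\mathbb E_\sigma(\hat f-f_1)^2\ge\omega^2\,\mathbb E_\sigma\|\hat\sigma-\sigma\|^2.$$

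Combining this with (S4.5), we obtain

$$R^*(\mathcal A^0)\ge c\min\Big\{\rho^{2D},\ \frac{b^D\log J}n\Big\}.\tag{S4.6}$$

*Step 5: The choice of depth.* Note that $\rho^{2D}=(b^D)^{-\alpha/(1-\alpha)}$.

For (a), suppose $k_2\ge5b^{D_0}$. Take $J=4$ and the largest $D$ with $b^D\le\min\{k_2/5,n^{1-\alpha}\}$. Then $\rho^{2D}\ge n^{-\alpha}\ge b^D/n$, and (S4.6) gives the claim.

For (b), take the largest $D$ with $b^D\le\lambda^{\alpha-1}$, and let $J=\lfloor k_2/b^D\rfloor-1$. By A4, $D\ge D_0$. Since $b^D\le n^{1-\alpha}$, we have $J\ge k_2^{\kappa/(1-\alpha+\kappa)}-2$. Thus $\log J\asymp\log k_2\asymp\log p\asymp\log(pn)$, and both terms in (S4.6) are of order $\lambda^\alpha$. The upper bound is Theorem 1. ∎

### S5. Proof of Theorem 3

**Part (a).** There are at most $(p+1)^{\Delta p}$ graphs. Each has at most $(d+1)(\Delta+1)p$ free coefficients, all in $[-1,1]$. Hence $\log|\mathcal N|\le Cp\log(pn)$.

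Let $p_A$ be the density of the training data. Some $A^\circ\in\mathcal N$ satisfies $\|\mathbf A-\mathbf A^\circ\|\le C/(pn)$. The two covariance matrices, of dimension at most $mpn$, then differ by at most $C/(pn)$ in spectral norm. By Lemma 2, $\mathrm{KL}(p_A,p_{A^\circ})\le C$.

We use the argument of Barron and Cover (1991). Put $\pi(\tilde A)=\int\sqrt{p_Ap_{\tilde A}}$. Since $p_{\hat A}\ge p_{A^\circ}$ at the data,

$$-2\log\pi(\hat A)\le2\log\sum_{\tilde A\in\mathcal N}\frac{\sqrt{p_{\tilde A}/p_A}}{\pi(\tilde A)}+\log\frac{p_A}{p_{A^\circ}}.$$

Each summand has mean one. By Jensen's inequality, the right side has mean at most $2\log|\mathcal N|+C$. By Lemma 2, the expected squared Frobenius distance between the fitted and true covariance matrices of the training data is at most $Cp\log(pn)$.

Let hats denote quantities computed under $\hat A$, and put $\mathcal E=\sum_h\|\hat\Gamma(h)-\Gamma(h)\|_F^2$. Each lag $|h|\le n/4$ occurs at least $n/5$ times in these matrices. By Lemma 1, the other lags contribute at most $Cp\rho^{n/(2d)}$ to $\mathcal E$. Thus $\mathbb E\mathcal E\le Cp\lambda$.

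In the notation of Lemma 1,

$$\hat B-B=\hat\Sigma^{-1}\big\{\widehat{\mathrm{Cov}}(Z,T)-\mathrm{Cov}(Z,T)-(\hat\Sigma-\Sigma)B\big\}.$$

The difference of cross-covariances has Frobenius norm at most $\sqrt{\mathcal E}$, as does each block column of $\hat\Sigma-\Sigma$. Consequently,

$$\|\hat B-B\|_F\le c_0^{-1}\sqrt{\mathcal E}\Big(1+\sum_\ell\|B_\ell\|\Big)\le C\sqrt{\mathcal E}.$$

Apply Lemma 3 to the lags $\ell\le\bar\ell$ of $\hat B-B$, noting that $\|\hat B-B\|_F^2\le Ck_2$. The omitted lags of $B$ contribute at most $Ck_2/n$. Hence $\sum_j\mathbb E(\hat f_j^{\rm SS}-f_j)^2\le Cp\lambda$.

**Part (b).** Choose $D$ with $2s\le2^D<4s$; then $D\ge D_0$ for large $s$. We use the butterfly network of the fast Hadamard transform. Take layers $x^{[0]},\dots,x^{[D]}$ of quarterly series, each indexed by $\{0,1\}^D$. Let $H_i$ be the orthogonal matrix that applies $2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ to bit $i$. Layer $D$ is white noise, and

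$$x_t^{[i]}=\rho H_{i+1}\Phi_i(L)x_t^{[i+1]}+\varepsilon_t^{[i]},\qquad0\le i<D,$$

with $\Phi_i$ as in (S4.3) and $\delta=1$. The degrees are at most four, and A2 holds. Fill the quarterly panel with as many disjoint copies as fit, and let all remaining series be white noise. At least $k_2/\{2(D+1)\}$ series then belong to a layer 0.

Fix such a series $u$. For $v$ in layer $D$ of the same copy, put $\xi_v=y_{v,n+1-h_*}/\|w\|$. These variables are entries of $Z$ up to scale, and are independent standard normal. As in Section S4, $\xi_v$ is jointly independent of the training data and the entries of $Z$ from all series other than $v$. Every entry of $H_1\cdots H_D$ equals $\pm2^{-D/2}$, so (S4.1) gives

$$|\mathrm{Cov}(f_u,\xi_v)|=|\mathrm{Cov}(y_{u,n+1},\xi_v)|=\rho^D2^{-D/2}|g_{h_*}|/\|w\|.$$

Now condition on the training data. This leaves these covariances unchanged and fixes the selected series. At least $2^{D-1}$ of the series $v$ are not selected, and for each of them $\hat f_u$ is conditionally independent of $\xi_v$. Bessel's inequality gives

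$$\mathbb E(\hat f_u-f_u)^2\ge c\rho^{2D}\ge cs^{-\gamma}.$$

Averaging over the targets, and using $D\le C\log s$, completes the proof. ∎
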